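\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{On the Highest Dimension of Simple Games\\ with a Given Number of Types of Players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
The dimension of a simple game is the least number of weighted games whose intersection is the game. Olsen, Kurz, and Molinero computed the dimension of an example of Taylor and Zwicker, which has two types of players, and obtained far larger dimensions from error-correcting codes, where no two players need be alike. We show that these constructions are the two ends of one family. Let $d(n,t)$ be the highest dimension of a game with $n$ players of at most $t$ types. The family gives $d(n,t)\ge(1-o(1))\,2^{n-\lceil n/t\rceil}t^{-3/2}$ for all $2\le t\le n$. For $2\le t\le n/(\ln n)^2$ we prove an upper bound of the same order. If, in this range, $t$ divides $n$ and $t\to\infty$, then even the constant is right: $d(n,t)=(1+o(1))\,2^{n-n/t}t^{-3/2}$. We also show that $d(n,2)=(1+o(1))\,2^{\lfloor n/2\rfloor-1}$, so the example of Taylor and Zwicker is asymptotically extremal among games with two types.
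\end{abstract}

\section{Introduction}

A committee $N=\{1,\dots,n\}$ that accepts or rejects proposals by a monotone rule is described by a \emph{simple game}. The most convenient rules are the \emph{weighted games}, in which a coalition wins when its total weight reaches a quota. Every simple game is an intersection of weighted games, and the least number needed is its \emph{dimension}.

Voting rules usually treat many members alike, for example all members of one chamber. Two players are of the same \emph{type} if interchanging them never changes the outcome. A game with $t$ types is specified by a table with at most $(n+1)^t$ entries, but its dimension is exponential in $n$ in the worst case already for $t=2$. Write $d(n,t)$ for the highest dimension of a simple game with $n$ players of at most $t$ types. We ask:
\begin{center}
How does $d(n,t)$ grow with the number of types?

And can anything do better than a construction from codes?
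\end{center}

\subsection{Related Work}

Put $B(n)=\binom{n}{\lfloor n/2\rfloor}$. Taylor and Zwicker \cite{TZ} showed that the dimension is at most $B(n)$. For $n\equiv2\pmod 4$ they gave a game with two types and dimension at least $2^{n/2-1}$. Olsen, Kurz, and Molinero \cite{OKM} proved that this is its exact dimension. They also determined the dimension of games defined by suitable binary codes, and deduced $d(n,n)\ge B(n)/n$ from the codes of Graham and Sloane \cite{GS}. In the language of Boolean functions, the last bound goes back at least to Zuev and Trishin \cite{ZT}. Olsen \cite{Olsen} bounded $d(n,n)$ from above by the size of a covering code of radius one, which is $2^n/n$ when $n$ is a power of two.

The closest earlier work on types is that of Kurz \cite{Kurz}. His Lemma~3.1 implies $d(n,t)\le 2^{n-\lceil n/t\rceil}$. He also constructed complete simple games with two types and dimension $\Omega(2^{n/2}/n^2)$, following the exponential lower bound for complete games of O'Dwyer and Slinko \cite{OS}. For $t=3$, say, these results leave the exponent of $d(n,t)$ between $n/2$ and $2n/3$.

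Gunby, He, Narayanan, and Spiro \cite{GHNS} proved that an antichain in $2^N$ with minimum distance three has size $O(B(n)/n)$. Our count of exchanges in Section~\ref{sec:high} is similar in spirit to their argument.

\subsection{Our Contribution}

We replace binary codewords by integer vectors that record how many players of each type a coalition contains, and we compute the dimension of the resulting games exactly. Theorem~1 and Lemma~1 of \cite{OKM} are the cases $t=2$ and $t=n$ of one formula. It yields
\[
d(n,t)\ \ge\ \frac{B(n)}{t\,B(\lceil n/t\rceil)}\qquad\text{for all } 2\le t\le n .
\]
In particular, the dimension $2^{n-o(n)}$ of \cite{OKM} is reached with any number of types that tends to infinity.

Most of the paper shows how little room this leaves.
\begin{itemize}
\item For every fixed $t$, games from codes attain $d(n,t)$ up to a factor $1+O_t(\ln n/n)$. For $t=2$ the value is $(1+O(\ln n/n))\,2^{\lfloor n/2\rfloor-1}$.
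\item Uniformly for $2\le t\le n/(\ln n)^2$, we have $d(n,t)=\Theta(2^{n-n/t}t^{-3/2})$.
\item If moreover $t\to\infty$, and the remainder of $n$ modulo $t$ is $0$ or at least $t^{2/3}$, then $d(n,t)=(1+o(1))\,2^{n-\lceil n/t\rceil}t^{-3/2}$.
\end{itemize}
The upper bounds hold for all games with at most $t$ types, whatever the numbers of players of each type. We do not determine the asymptotics for $t>n/(\ln n)^2$, a range that includes the unrestricted case $t=n$.

\subsection{Outline}

Section~\ref{sec:prelim} fixes notation and collects tools. Section~\ref{sec:codes} contains the construction and its exact dimension. Section~\ref{sec:TZ} treats a fixed number of types, including the example of Taylor and Zwicker. Section~\ref{sec:high} treats a growing number of types and ends with the main theorem.

\section{Preliminaries}\label{sec:prelim}

\subsection{Simple Games and their Dimension}

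A \emph{down-set} is a family $L\subseteq2^N$ closed under taking subsets. We call its members \emph{losing} and all other coalitions \emph{winning}. A simple game corresponds to a down-set with $\emptyset\in L$ and $N\notin L$. A \emph{halfspace} is a family $\{X:\sum_{i\in X}\omega_i<q\}$ with weights $\omega_i\ge0$ and quota $q>0$.

For any down-set $L$, let $\dim L$ be the least number of halfspaces with union $L$. For a simple game this is the usual dimension. To bound it from above, it suffices to cover the maximal members of $L$ by halfspaces contained in $L$.

For $S\subseteq R\subseteq N$, let $L_S=\{X\subseteq N\setminus R: X\cup S\in L\}$. A halfspace contained in $L_S$ extends to one contained in $L$ if the players of $S$ get weight $0$ and those of $R\setminus S$ get the quota. Hence
\begin{equation}\label{eq:restrict}
\dim L\le\sum_{S\subseteq R}\dim L_S .
\end{equation}
We use the standard estimates
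\begin{equation}\label{eq:B}
(1-O(1/n))\,2^n\sqrt{2/(\pi n)}\ \le\ B(n)\ \le\ 2^n\sqrt{2/(\pi n)},
\end{equation}
and the following classical bound, cf.\ \cite{ONeil}.

\begin{lemma}\label{lem:edges}
For a down-set $L$, there are at most $\lceil n/2\rceil B(n)$ pairs $(X,i)$ with $X\in L$ and $X\cup\{i\}\notin L$.
\end{lemma}

\begin{proof}
Of the $\sum_{X\in L}(n-|X|)$ pairs with $X\in L$ and $i\notin X$, exactly $\sum_{X\in L}|X|$ have $X\cup\{i\}\in L$. The difference is at most $\sum_{j<n/2}(n-2j)\binom nj$. This sum telescopes to $\lceil n/2\rceil B(n)$, because $(n-2j)\binom nj=(j+1)\binom n{j+1}-j\binom nj$.
\end{proof}

\subsection{Types and Profiles}

Let $N$ be partitioned into nonempty \emph{classes} $N_1,\dots,N_t$ of sizes $m_1,\dots,m_t$. The \emph{profile} of a coalition $X$ is the vector $(|X\cap N_1|,\dots,|X\cap N_t|)$. A down-set is \emph{symmetric} if membership depends only on the profile. For $t\le n$, a game has at most $t$ types exactly when it is symmetric for some partition into $t$ classes.

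We speak of losing, winning, and maximal losing profiles, ordered coordinatewise, and write $e_a$ for the $a$th unit vector. Put
\[
g(v)=\prod_{a=1}^t\binom{m_a}{v_a},\qquad
\rho(v)=\frac{g(v)}{\max_a\binom{m_a}{v_a}} .
\]
Thus $g(v)$ is the number of coalitions with profile $v$.

We need two kinds of halfspaces. The first is from \cite[Lemma 3.1]{Kurz}. The second combines it with the first case of \cite[Lemma 2]{Olsen}.

\begin{lemma}\label{lem:half}
Let $Y\subseteq N\setminus N_a$ and $\emptyset\ne P\subseteq Y$. The following families are halfspaces; the first is defined for every $Y$:
\begin{align*}
F(a,Y,j)&=\{X: X\setminus N_a\subseteq Y,\ |X\cap N_a|\le j\} &&(j\ge0),\\
G(a,Y,P,j)&=F(a,Y,j-1)\cup\bigcup_{p\in P}F(a,Y\setminus\{p\},j) &&(j\ge1).
\end{align*}
\end{lemma}

\begin{proof}
For $F$, use weight $1$ on $N_a$, weight $0$ on $Y$, and quota $j+1$. For $G$, use weight $|P|$ on $N_a$, weight $1$ on $P$, weight $0$ on $Y\setminus P$, and quota $|P|(j+1)$. In both cases every other player has the quota as weight.
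\end{proof}

Let $L$ be symmetric. All maximal losing coalitions $X$ with the same $Y=X\setminus N_a$ have the same size. So they lie in a single halfspace $F(a,Y,j)\subseteq L$, and
\begin{equation}\label{eq:trivial}
\dim L\le2^{n-m_a}\qquad\text{for every class } a .
\end{equation}
Likewise, by choosing $a$ with $\binom{m_a}{v_a}$ largest, we can cover all coalitions with a given losing profile $v$ by $\rho(v)$ halfspaces contained in $L$.

\subsection{Two Tools}

\emph{Greedy covering} (Chv\'atal \cite{Chvatal}). Suppose a finite ground set is covered by sets of size at most $k$ that have nonnegative costs. Then some subcover costs at most $1+\ln k$ times the minimum cost of a fractional cover. By linear programming duality, that minimum equals the maximum of $\sum_x\lambda(x)$ over all $\lambda\ge0$ whose sum on each set is at most the cost of the set.

\emph{The local lemma} (Erd\H os and Lov\'asz, see \cite{AS}). Suppose each of finitely many events has probability at most $p$ and is mutually independent of all but at most $D$ others. If $ep(D+1)\le1$, then with positive probability none of them occurs.

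\section{From Codes of Profiles to Simple Games}\label{sec:codes}

A \emph{code} is a set $\mathcal C$ of profiles such that
\begin{equation}\label{eq:code}
\sum_{a=1}^t\max(u_a-v_a,0)\ge2\qquad\text{for all ordered pairs } u\ne v \text{ in }\mathcal C .
\end{equation}
Suppose that $\mathcal C$ is nonempty and does not contain $(m_1,\dots,m_t)$. The \emph{code game} $\Gamma_{\mathcal C}$ is the simple game in which a coalition loses exactly when its profile is at most some member of $\mathcal C$. When all classes are singletons, (\ref{eq:code}) is the condition imposed in \cite{OKM}, and the games are the same up to complementing the codewords.

\subsection{A Dimension Lemma}

Let $L$ be symmetric. Call a maximal losing profile $v$ \emph{rigid} if no profile $v-e_a+e_b$ with $a\ne b$ is losing.

The rigid profiles form a code. Indeed, suppose that $u\ne v$ are rigid and violate (\ref{eq:code}). They are incomparable, so $u_a=v_a+1$ for one class $a$, $u_c\le v_c$ for all $c\neq a$, and $u_b<v_b$ for some $b$. Then $u-e_a+e_b\le v$ is losing, a contradiction.

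Conversely, the maximal losing profiles of $\Gamma_{\mathcal C}$ are the members of $\mathcal C$, and all of them are rigid. This is because $u-e_a+e_b\le v$ with $u,v\in\mathcal C$ and $a\ne b$ would violate (\ref{eq:code}).

\begin{lemma}\label{lem:dim}
Every symmetric down-set $L$ satisfies
\[
\sum_{v\ \mathrm{rigid}}\rho(v)\ \le\ \dim L\ \le\sum_{v\ \mathrm{maximal\ losing}}\rho(v).
\]
\end{lemma}

\begin{proof}
The upper bound was noted after (\ref{eq:trivial}). For the lower bound we exhibit losing coalitions no two of which lie in a common halfspace inside $L$. This is the method of \cite{TZ,KN,OKM}.

Let $v$ be rigid and $M=\max_a\binom{m_a}{v_a}$. In each class $N_a$, label the $v_a$-subsets with distinct elements of $\mathbb Z_M$. Select the coalitions with profile $v$ whose $t$ labels sum to zero. In a class attaining $M$ every label occurs once, so exactly $\rho(v)$ coalitions are selected. Any two of them differ in at least two classes.

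Do this for every rigid profile, and let $X\ne X'$ be selected coalitions. Both are maximal losing, so $X\setminus X'$ and $X'\setminus X$ are nonempty. These two sets do not lie together in a single class. Otherwise the two profiles would be comparable, hence equal, and $X,X'$ would differ in just one class.

We can therefore pick $p\in X\setminus X'$ and $p'\in X'\setminus X$ from different classes. By rigidity, both $(X\setminus\{p\})\cup\{p'\}$ and $(X'\setminus\{p'\})\cup\{p\}$ are winning. For any weights, these two coalitions have the same total weight as $X$ and $X'$. So no halfspace inside $L$ contains both $X$ and $X'$.
\end{proof}

\begin{corollary}\label{cor:dim}
The dimension of $\Gamma_{\mathcal C}$ is $\sum_{v\in\mathcal C}\rho(v)$.
\end{corollary}

\begin{example}\rm
For singleton classes $\rho=1$, and we recover the value $|\mathcal C|$ of \cite[Lemma 1]{OKM}. For two classes of odd size $k$, the code $\{(k-j,j): j\text{ odd}\}$ gives the game of Taylor and Zwicker. Its dimension is $\sum_{j\text{ odd}}\binom kj=2^{k-1}$, as in \cite[Theorem 1]{OKM}. For three classes of size $4$, take $(2,2,2)$ and all permutations of $(0,3,3)$ and $(1,1,4)$. This code gives a game with $12$ players and dimension $36+6\cdot4=60$.
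\end{example}

\subsection{A Lower Bound}

We apply the checksum of Graham and Sloane \cite{GS} to profiles. Such checksums are also used for codes of multisets \cite{KT}.

\begin{theorem}\label{thm:lower}
For all $2\le t\le n$ there is a code game with $n$ players, at most $t$ types, and dimension at least
\[
\frac{B(n)}{t\,B(\lceil n/t\rceil)}\ \ge\ (1-O(1/n))\,2^{n-\lceil n/t\rceil}\,t^{-3/2}.
\]
\end{theorem}

\begin{proof}
Use classes of sizes $\lfloor n/t\rfloor$ and $\lceil n/t\rceil$. For $r\in\mathbb Z_t$, let $\mathcal C_r$ consist of the profiles with
\[
\sum_a v_a=\lfloor n/2\rfloor\qquad\text{and}\qquad\sum_a a\,v_a\equiv r\pmod t .
\]
Two profiles with the same coordinate sum that violate (\ref{eq:code}) differ by $e_a-e_b$ with $a\ne b$, so their checksums differ. Hence each $\mathcal C_r$ is a code. For some $r$ we have $\sum_{v\in\mathcal C_r}g(v)\ge B(n)/t$. Since $\rho(v)\ge g(v)/B(\lceil n/t\rceil)$, Corollary~\ref{cor:dim} gives the first bound. The second follows from (\ref{eq:B}).
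\end{proof}

\section{The Example of Taylor and Zwicker Is Asymptotically Extremal}\label{sec:TZ}

When all classes are large, profiles that are not rigid are cheap to cover.

\begin{lemma}\label{lem:nonrigid}
Every symmetric down-set $L$ satisfies
\[
\dim L\le\sum_{v\ \mathrm{rigid}}\rho(v)+\sum_{a\ne b}2^{n-m_a+1}\,\frac{1+\ln m_b}{m_b+1}.
\]
\end{lemma}

\begin{proof}
The first sum pays for the rigid profiles. Fix $a\ne b$, and let $v$ be a maximal losing profile for which $v-e_a+e_b$ is a losing profile.

Giving each $(v_b+1)$-subset of $N_b$ the value $1/(m_b-v_b)$ is a fractional cover of the $v_b$-subsets, of total value $\binom{m_b}{v_b}/(v_b+1)$. By greedy covering, there is a family $\mathcal P$ of at most $(1+\ln m_b)\binom{m_b}{v_b}/(v_b+1)$ subsets of size $v_b+1$ such that every $v_b$-subset lies in one of them.

Take all halfspaces $G(a,Y,Y\cap N_b,v_a)$ with $Y\cap N_b\in\mathcal P$ and $|Y\cap N_c|=v_c$ for $c\ne a,b$. Each member of such a halfspace has profile at most $v$ or at most $v-e_a+e_b$, so it is losing. Together these halfspaces contain every coalition with profile $v$.

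A maximal losing profile is determined by its coordinates other than $v_a$. So the number of halfspaces used for the pair $(a,b)$ is at most
\[
2^{n-m_a-m_b}(1+\ln m_b)\sum_j\frac1{j+1}\binom{m_b}{j}
\le 2^{n-m_a+1}\,\frac{1+\ln m_b}{m_b+1}. \qedhere
\]
\end{proof}

\begin{theorem}\label{thm:fixed}
For fixed $t\ge2$, the highest dimension of a code game with $n$ players and $t$ classes is $(1-O_t(\ln n/n))\,d(n,t)$. Moreover,
\[
2^{\lfloor n/2\rfloor-1}\ \le\ d(n,2)\ \le\ \bigl(1+O(\ln n/n)\bigr)\,2^{\lfloor n/2\rfloor-1}.
\]
\end{theorem}

\begin{proof}
Take a game attaining $d(n,t)$. By Theorem~\ref{thm:lower}, its dimension is $\Omega_t(2^{n-n/t})$. By (\ref{eq:trivial}), every class has size at most $n/t+O_t(1)$, and therefore every class has size $n/t+O_t(1)$. The second sum in Lemma~\ref{lem:nonrigid} is then $O_t(2^{n-n/t}\ln n/n)$. The first sum is the dimension of the code game defined by the rigid profiles. This proves the first claim.

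Now let $t=2$ and $m=\lfloor n/2\rfloor$. With classes of sizes $m$ and $n-m$, the code $\{(j,m-j):0\le j\le m,\ j\text{ even}\}$ gives dimension $\sum_{j\text{ even}}\binom mj=2^{m-1}$.

For the upper bound, assume $m_1\le m_2$. If $m_1<m$, then (\ref{eq:trivial}) gives $\dim L\le2^{m-1}$. Suppose that $m_1=m$. By (\ref{eq:code}), the first coordinates of distinct rigid profiles differ by at least $2$. Hence
\[
\sum_{v\ \mathrm{rigid}}\rho(v)\le\sum_{v\ \mathrm{rigid}}\left[\binom{m-1}{v_1-1}+\binom{m-1}{v_1}\right]\le2^{m-1}.
\]
The second sum in Lemma~\ref{lem:nonrigid} is $O(2^m\ln n/n)$.
\end{proof}

\section{The Highest Dimension for Many Types}\label{sec:high}

Lemma~\ref{lem:nonrigid} pays separately for each pair of classes, which is too expensive when $t$ is large. We now let each halfspace serve many profiles at once. We begin with classes of almost equal size.

\begin{lemma}\label{lem:key}
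Fix $0<\varepsilon\le1/10$ and an integer $C\ge0$. Let $N$ be partitioned into $s$ classes with sizes between $\mu-C$ and $\mu$, at least $\sqrt s$ of which have size $\mu$. If $s$ and $\mu$ are large enough, then every symmetric down-set $L$ satisfies
\[
\dim L\le\left((1-\varepsilon)^{-3}+o(1)+K\,\frac{\ln s\,\ln\mu}{\mu}\right)2^{n-\mu}s^{-3/2}.
\]
Here $K$ depends only on $\varepsilon$ and $C$, and $o(1)$ tends to zero, uniformly in $L$ and the partition, as $\min(s,\mu)\to\infty$.
\end{lemma}

\begin{proof}
Assume $m_1=\mu$. Write $B=B(n)$, $\Phi=B(\mu)$, and $h=\sqrt{\mu/\varepsilon}$. Since $n\ge s(\mu-C)$, the estimates (\ref{eq:B}) give
\begin{equation}\label{eq:target}
\frac{B}{s\Phi}\le(1+o(1))\,2^{n-\mu}s^{-3/2}.
\end{equation}
Call a class $a$ \emph{$r$-central} for a profile $v$ if $|v_a-m_a/2|\le h+r$, and \emph{central} if it is $0$-central. If $a$ is $3$-central for $v$, then $v\pm e_a$ are profiles, and
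\begin{equation}\label{eq:smooth}
g(v\pm e_a)=(1+o(1))g(v),\quad m_a-v_a=(1+o(1))\frac\mu2,\quad \binom{m_a}{v_a}\ge\gamma\Phi .
\end{equation}
The last inequality, with $\gamma=\gamma(\varepsilon,C)>0$, follows from the de Moivre--Laplace local limit theorem.

Let $E$ be the set of pairs $(z,b)$ such that $z$ is a losing profile, $b$ is $3$-central for $z$, and $z+e_b$ is winning. Such a pair accounts for $g(z)(m_b-z_b)$ of the pairs in Lemma~\ref{lem:edges}. Since $n\le s\mu$, we obtain
\begin{equation}\label{eq:E}
\sum_{(z,b)\in E}g(z)\le(1+o(1))\,sB .
\end{equation}

\medskip\noindent\emph{Step 1: irregular profiles.}
Call $v$ \emph{regular} if at least $(1-\varepsilon)s$ of the classes $2,\dots,s$ are central for $v$, and $\binom{m_a}{v_a}\ge(1-\varepsilon)\Phi$ for some $a\ge2$. Whether a coalition $X$ has a regular profile depends only on $Y=X\setminus N_1$.

Choose $Y\subseteq N\setminus N_1$ uniformly at random. The classes behave independently. By Chebyshev's inequality, each fails to be central with probability at most $\varepsilon/4$. So the first requirement fails with probability $e^{-\Omega(s)}$, by Hoeffding's inequality. By the local limit theorem, each class of size $\mu$ meets the second requirement with probability bounded away from zero. So the second requirement fails with probability $e^{-\Omega(\sqrt s)}$.

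Using one halfspace $F(1,Y,j)$ for each irregular $Y$, we cover all maximal losing coalitions with irregular profiles by $o(2^{n-\mu}s^{-3/2})$ halfspaces inside $L$.

\medskip
To deal with the regular profiles, define for every profile $w$
\[
T(w)=\{a:\ a\text{ is $2$-central for }w\text{ and }w-e_a\text{ is losing}\}.
\]
Call $w$ a \emph{hub} if $|T(w)|\ge2$. A hub \emph{serves} the profiles $w-e_b$ with $b\in T(w)$. Let $\mathcal A_1$ be the set of regular maximal losing profiles served by some hub, and let $\mathcal A_0$ be the set of the other regular maximal losing profiles.

\medskip\noindent\emph{Step 2: profiles that are not served.}
Let $v\in\mathcal A_0$, and let $a\ne b$ be $1$-central for $v$. Then $v-e_a+e_b$ is winning, since otherwise $w=v+e_b$ would have $a,b\in T(w)$ and would serve $v$.

Consider the triples $(v,a,b)$ with $v\in\mathcal A_0$ and $a\ne b$ central for $v$. We have just seen that $(v-e_a,b)\in E$. Distinct triples give distinct members of $E$. Indeed, suppose that two triples have $v-e_a=v'-e_{a'}$ with $a\ne a'$. Then $a'$ is $1$-central for $v$, and $v-e_a+e_{a'}=v'$ is losing, which is impossible.

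Each $v\in\mathcal A_0$ lies in at least $((1-\varepsilon)^2-o(1))s^2$ triples. By (\ref{eq:smooth}) and (\ref{eq:E}),
\[
\sum_{v\in\mathcal A_0}g(v)\le\bigl((1-\varepsilon)^{-2}+o(1)\bigr)\frac Bs .
\]
Regularity gives $\rho(v)\le g(v)/((1-\varepsilon)\Phi)$. So the coalitions with profiles in $\mathcal A_0$ are covered by $((1-\varepsilon)^{-3}+o(1))B/(s\Phi)$ halfspaces inside $L$.

\medskip\noindent\emph{Step 3: choosing hubs.}
We claim that some set $\mathcal H$ of hubs serves all of $\mathcal A_1$ and satisfies
\begin{equation}\label{eq:hubs}
\sum_{w\in\mathcal H}g(w)\le100(1+\ln s)\frac Bs .
\end{equation}
A hub serves at most $s$ profiles, so we apply greedy covering with cost $g(w)$ for the hub $w$. Let $\lambda\ge0$ be supported on $\mathcal A_1$, with sum at most $g(w)$ over the profiles served by any hub $w$. It suffices to prove that $\Lambda=\sum_v\lambda(v)$ is at most $100B/s$.

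Every $v\in\mathcal A_1$ is served by a hub, so $\lambda(v)\le(1+o(1))g(v)$ by (\ref{eq:smooth}). It follows that
\begin{equation}\label{eq:dual}
\sum_{b\in T(w)}\lambda(w-e_b)\le2g(w)\qquad\text{for every profile }w,
\end{equation}
because the sum has at most one term when $w$ is not a hub.

Consider the triples $(v,a,b)$ with $v\in\mathcal A_1$ and $a\ne b$ central for $v$, and give such a triple the mass $\lambda(v)$. Their total mass is at least $s^2\Lambda/2$. We split them according to the status of $v-e_a+e_b$.

Suppose first that $v-e_a+e_b$ is losing. The profile $w=v+e_b$ is winning, since $v$ is maximal. Hence $(w-e_a,a)\in E$ and $b\in T(w)$. By (\ref{eq:dual}), the triples that lead to a given pair $(z,a)\in E$ have mass at most $2g(z+e_a)\le3g(z)$. By (\ref{eq:E}), all triples of the first kind have mass at most $4sB$.

Suppose next that $v-e_a+e_b$ is winning. Then $(v-e_a,b)\in E$. For a profile $z$, put
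\[
\kappa(z)=|\{b:(z,b)\in E\}|,\qquad
\sigma(z)=\sum_{a\ \text{central for}\ z+e_a}\lambda(z+e_a).
\]
By the Cauchy--Schwarz inequality, the triples of the second kind have mass at most
\begin{equation}\label{eq:CS}
\sum_z\kappa(z)\sigma(z)\le\Bigl(\sum_zg(z)\kappa(z)^2\Bigr)^{1/2}\Bigl(\sum_z\frac{\sigma(z)^2}{g(z)}\Bigr)^{1/2}.
\end{equation}
Since $\kappa\le s$, inequality (\ref{eq:E}) gives $\sum_zg(z)\kappa(z)^2\le2s^2B$. For the other factor, expand one copy of $\sigma(z)$ and use (\ref{eq:smooth}):
\[
\sum_z\frac{\sigma(z)^2}{g(z)}\le\sum_{v\in\mathcal A_1}\frac{2\lambda(v)}{g(v)}\sum_{a\ \text{central for}\ v}\sigma(v-e_a).
\]
The inner sum consists of terms $\lambda(v-e_a+e_b)$, where $a$ is central for $v$ and $b$ is central for $v-e_a+e_b$. The terms with $b=a$ contribute at most $s\lambda(v)\le2sg(v)$.

Group the other terms by $b$. Each $b$ that occurs is $1$-central for $v$. Put $w=v+e_b$. A nonzero term $\lambda(w-e_a)$ has $a\in T(w)$, so by (\ref{eq:dual}) the group contributes at most $2g(w)\le3g(v)$. The inner sum is therefore at most $5sg(v)$, and $\sum_z\sigma(z)^2/g(z)\le10s\Lambda$.

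Combining the two kinds of triples by means of (\ref{eq:CS}), we get
\[
\tfrac12s^2\Lambda\le4sB+\sqrt{20s^3B\Lambda}.
\]
With $x=s\Lambda/B$ this reads $x/2\le4+\sqrt{20x}$, which forces $x\le100$. This proves (\ref{eq:hubs}).

\medskip\noindent\emph{Step 4: the cost of a hub.}
Let $w$ be a hub, and put $k=\lfloor\mu/(20\ln\mu)\rfloor$. For each $b\in T(w)$, we colour the $w_b$-subsets of $N_b$ with $\mathbb Z_k$ so that every $(w_b-1)$-subset has a superset of each colour.

Such a colouring exists by the usual argument for domatic partitions \cite{FHKS}. Colour independently and uniformly. A $(w_b-1)$-subset has at least $\mu/3$ supersets of size $w_b$, so it misses some colour with probability at most $ke^{-\mu/(3k)}\le\mu^{-5}$. It shares such a superset with at most $\mu^2$ other $(w_b-1)$-subsets. The local lemma applies.

Now fix $a\in T(w)$. Consider the sets $Y\subseteq N\setminus N_a$ with $|Y\cap N_c|=w_c$ for all $c\ne a$. Define the colour of $Y$ as the sum of the colours of the sets $Y\cap N_b$ with $b\in T(w)\setminus\{a\}$. Keep only the sets $Y$ of the least frequent colour in $\mathbb Z_k$. By (\ref{eq:smooth}), there are at most $g(w)/(k\gamma\Phi)$ of them. For each, take the halfspace
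\[
G(a,Y,P,w_a),\qquad P=\bigcup_{b\in T(w)\setminus\{a\}}(Y\cap N_b).
\]
Each member of this halfspace has profile at most $w-e_b$ for some $b\in T(w)$, so the halfspace lies inside $L$.

Let $X$ have profile $w-e_b$ with $b\in T(w)\setminus\{a\}$. By the choice of the colouring, adding a suitable player of $N_b$ to $X\setminus N_a$ produces a set $Y$ that we kept. So $X$ is covered. Doing this for two different classes $a\in T(w)$ covers all coalitions whose profiles are served by $w$.

By (\ref{eq:hubs}), the coalitions with profiles in $\mathcal A_1$ are thus covered by at most
\[
\frac{200(1+\ln s)}{k\gamma}\cdot\frac{B}{s\Phi}
=O_{\varepsilon,C}\Bigl(\frac{\ln s\,\ln\mu}{\mu}\Bigr)\frac{B}{s\Phi}
\]
halfspaces inside $L$. Adding the halfspaces of Steps 1 and 2 and using (\ref{eq:target}) completes the proof.
\end{proof}

Next we remove the assumption on the class sizes.

\begin{lemma}\label{lem:general}
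For every $\eta>0$ there are $t_0$, $m_0$, and $K$ such that
\[
d(n,t)\le\left(1+\eta+K\,\frac{\ln t\,\ln m}{m}\right)2^{n-m}\,t^{-3/2}
\]
for all integers $t\ge t_0$, $m\ge m_0$, and $n\ge t(m-1)+t^{2/3}$.
\end{lemma}

\begin{proof}
Choose $0<\varepsilon\le1/10$ with $(1-\varepsilon)^{-9/2}<1+\eta$, and let $C=\lceil4/\varepsilon\rceil$. Let $L$ be symmetric for $t$ classes, and put $\delta_a=m_a-m$. By assumption,
\begin{equation}\label{eq:excess}
\sum_a(\delta_a+1)\ge t^{2/3}.
\end{equation}
If some $\delta_a\ge\frac32\log_2t$, then (\ref{eq:trivial}) finishes the proof. So assume that all $\delta_a<\frac32\log_2t$. By (\ref{eq:excess}), at least $t^{2/3}/(1+\frac32\log_2t)\ge\sqrt t$ classes have $\delta_a\ge0$.

We may apply Lemma~\ref{lem:key} to subsets of some of the classes. To do so, let $R$ consist of all other players and use (\ref{eq:restrict}). The factor $2^{|R|}$ restores the term $2^{n-\mu}$ in the bound.

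Suppose that $s\ge(1-\varepsilon)t$ classes have $\delta_a\ge-C$. From each of them take $\min(m_a,m)$ players. Lemma~\ref{lem:key} with $\mu=m$ gives the claim.

Otherwise the negative $\delta_a$ sum to less than $-4t$. By (\ref{eq:excess}), the positive ones sum to more than $3t$. Let $s_r$ be the number of classes with $\delta_a\ge r$, so that $\sum_{r\ge1}s_r>3t$. Only the indices $r<\frac32\log_2t$ contribute, and for large $t$
\[
\sum_{1\le r<\frac32\log_2t}\bigl(t\,2^{-2r/3}+\sqrt t\,\bigr)<2t+\tfrac32\sqrt t\,\log_2t<3t .
\]
Hence some $r\ge1$ has both $s_r\ge t\,2^{-2r/3}$ and $s_r\ge\sqrt t$. Take $m+r$ players from each of these $s_r$ classes, and apply Lemma~\ref{lem:key} with $\mu=m+r$ and $s=s_r$. The claim follows because $2^{-r}s_r^{-3/2}\le t^{-3/2}$, $s_r\le t$, and $(\ln x)/x$ decreases for $x\ge3$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:main}
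There are absolute constants $c_1,c_2>0$ such that, for $n\geq 3$ and $2\le t\le n/(\ln n)^2$,
\[
c_1\,2^{n-n/t}\,t^{-3/2}\ \le\ d(n,t)\ \le\ c_2\,2^{n-n/t}\,t^{-3/2}.
\]
If in addition $t\to\infty$, and the remainder of $n$ modulo $t$ is $0$ or at least $t^{2/3}$, then
\[
d(n,t)=(1+o(1))\,2^{n-\lceil n/t\rceil}\,t^{-3/2}.
\]
\end{theorem}

\begin{proof}
Both lower bounds follow from Theorem~\ref{thm:lower}. For bounded $t$, the first upper bound follows from (\ref{eq:trivial}) applied to a largest class.

As $t\to\infty$ in the given range, any integer $m\ge\lfloor n/t\rfloor$ satisfies $m\ge(\ln n)^2-1$. Hence $m\to\infty$ and $(\ln t\,\ln m)/m\to0$. Lemma~\ref{lem:general} always applies with $m=\lfloor n/t\rfloor$, which gives the first upper bound for large $t$. Under the condition on the remainder, it applies with $m=\lceil n/t\rceil$ and every $\eta>0$, which gives the second.
\end{proof}

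\section{Conclusion}

The example of Taylor and Zwicker and the code games of Olsen, Kurz, and Molinero come from a single construction, whose dimension is given exactly by Corollary~\ref{cor:dim}. For a fixed number of types, no game beats this construction by more than a factor $1+o(1)$. For up to $n/(\ln n)^2$ types, a one-line checksum already gives the right order of magnitude. Under the additional assumptions of Theorem~\ref{thm:main}, it gives the right constant as well.

Two questions remain. For fixed $t\ge3$, Theorem~\ref{thm:fixed} reduces the asymptotics of $d(n,t)$ to a weighted packing problem for codes satisfying (\ref{eq:code}), which we have not solved. For $t>n/(\ln n)^2$, as long as $n/t$ exceeds an absolute constant, our bounds differ by a factor $O(1+\ln t\,\ln m/m)$, where $m=\lfloor n/t\rfloor$. It would be interesting to know how small the classes can be before the checksum stops being asymptotically optimal.

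\end{document}
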